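# Tight Oracle Bounds for Alternating Direction Methods with a Budget of Coupled Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the dimension-free minimax error of alternating direction methods on two-block convex problems with bounded domains and a Slater point. A method makes $k$ oracle calls. At most $m$ of them solve the ADMM subproblem that couples the first objective term with its matrix $A$. The normalized dual error has order $\min\{D/\sqrt k,\ D/(m+1),\ LS/k\}$, where $D$ bounds the constraint residual on the domain, $L$ bounds $\|A\|$, and $S$ bounds the radius of the first domain. The primal error has the same form, with $S$ replaced by a bound on the distance to a solution. The lower bounds hold for randomized methods. For deterministic methods they also hold when both objective terms are known explicitly. The dual lower bound persists when a primal solution is given. Consequently, the $O(1/k)$ dual estimate stated by Tran-Dinh and Cevher for their smoothing alternating minimization algorithm is false. With the parameters of that estimate and the oracles of that algorithm, the optimal rate is $1/\sqrt k$.

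## 1 Introduction

We study how accurately a given budget of oracle calls can solve the problem

$$
f^\star:=\min_{x=(u,v)\in\mathbb R^{p_1}\times\mathbb R^{p_2}}\big\{f(x):=g(u)+h(v)\ :\ Au+Bv=c\big\}\tag{1}
$$

and its dual

$$
d^\star:=\min_{\lambda\in\mathbb R^n}\big\{d(\lambda):=g^*(A^\top\lambda)+h^*(B^\top\lambda)-\langle c,\lambda\rangle\big\}.\tag{2}
$$

The functions $g$ and $h$ are proper, closed and convex, with bounded domains. Neither is assumed smooth or strongly convex.

Tran-Dinh and Cevher [13] proposed two smoothing methods for (1), which differ mainly in the $u$-step. Their alternating minimization algorithm, SAMA, evaluates a proximal operator of $g$. Their variant of the alternating direction method of multipliers (ADMM), called SADMM, minimizes $g$ plus a quadratic containing $\|Au\|^2$. We call the latter step a *coupled subproblem*. It is usually much more expensive.

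For SAMA, Theorem 1 of [13] states $O(1/k)$ bounds on the objective residual, the feasibility gap and the dual residual. The problem enters these bounds through $\|A\|$, the norm of a multiplier, the distance from a center $u_c$ to a solution, and a bound $D_f$ on the constraint residual. Similar bounds are given for SADMM. This suggests that coupled subproblems bring no gain in rate. We show that they do, and we find how many are needed.

**Our contributions:** Assume Slater's condition, $\|A\|\le L$ and $D_f\le D$. Let $\operatorname{dom}g$ lie within distance $S$ of $u_c$, and let some solution $u^\star$ lie within distance $R$ of $u_c$. For $k\ge3$ calls, of which at most $m\le k$ are coupled, define

$$
\Phi(\sigma):=\min\Big\{\frac{D}{\sqrt{k+1}},\ \frac{D}{m+1},\ \frac{L\sigma}{k+1}\Big\}.\tag{3}
$$

(a) (*Minimax rates*) In unrestricted dimension, the normalized dual error has order $\Phi(S)$ and the primal error has order $\Phi(R)$. The lower bounds hold for randomized methods, even when $A$, $B$ and $h$ are known.

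(b) (*Known objectives*) For deterministic methods, the same lower bounds hold in polynomial dimension when $g$ and $h$ are known and only the matrices are hidden.

(c) (*A counterexample*) The dual estimate in [13, Theorem 1] fails on an explicit problem with 401 primal variables.

Two consequences deserve emphasis.

(i) (*Mixing does not help*) In the worst case, no combination of cheap and coupled steps beats the best of three standard methods by more than a constant factor. In particular, $\sqrt k$ coupled subproblems give the same order of error as none.

(ii) (*The dual needs a different radius*) The primal error depends on $R$, whereas the dual error depends on $S$ even when $R=0$.

**Paper organization:** Section 2 fixes the model and states the main theorem. Sections 3 and 4 give the two lower bounds, and Section 5 gives the matching upper bounds. Section 6 contains the counterexample. Section 7 discusses earlier work. The longer proofs are in Section 8.

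**Notation:** Vector norms are Euclidean and matrix norms are spectral. We write $\mathbb B$ for the closed unit ball, $\iota_C$ for the indicator function of $C$, and $r(x):=Au+Bv-c$. Throughout,

$$
N:=k+1,\qquad M:=m+1,\qquad Q:=\max\{\sqrt N,M\},
$$

so that $\Phi(\sigma)=\min\{D/Q,\ L\sigma/N\}$.

## 2 Preliminaries: problem class and oracles

### 2.1 Basic assumptions

**Assumption 1.** The functions $g$ and $h$ are proper, closed and convex, and their domains are bounded. Some $x$ in the relative interior of $\operatorname{dom}f$ satisfies $r(x)=0$.

Under this assumption, (1) and (2) have solutions and $f^\star=-d^\star$ [12, Section 28]. The residual bound of [13] is

$$
D_f:=\sup\big\{\|Au+B(2\hat v-v)-c\|\ :\ u\in\operatorname{dom}g,\ \ v,\hat v\in\operatorname{dom}h\big\}.
$$

Taking $\hat v=v$ shows that $\|r(x)\|\le D_f$ on $\operatorname{dom}f$.

Fix $L,D,\Lambda,S>0$ and $0\le R\le S$. The class $\mathcal P$ consists of the problems of any dimension that satisfy Assumption 1 and come with a center $u_c\in\operatorname{dom}g$ such that

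$$
\|A\|\le L,\quad D_f\le D,\quad \|\lambda^\star\|\le\Lambda,\quad \|u^\star-u_c\|\le R,\quad \operatorname{dom}g\subseteq u_c+S\mathbb B
$$

for some primal-dual solution $(u^\star,v^\star,\lambda^\star)$.

### 2.2 Oracles and methods

There are three kinds of calls.

- A *product* multiplies a chosen vector by $A$, $A^\top$, $B$ or $B^\top$.
- A *$u$-call* takes vectors $\lambda,z$ and numbers $\rho,\gamma\ge0$. It returns the least-norm minimizer $\hat u$ of
$$
g(u)-\langle\lambda,Au\rangle-\langle z,u\rangle+\tfrac\rho2\|Au\|^2+\tfrac\gamma2\|u\|^2,\tag{4}
$$
together with $A\hat u$ and $g(\hat u)$. The call is *coupled* if $\rho>0$.
- A *$v$-call* does the same for $(h,B)$, with any $\rho,\gamma\ge0$. It never counts as coupled.

**Definition 1.** A *$(k,m)$-method* knows the dimensions, $c$, $u_c$ and the constants of the class. Whatever answers it receives, it makes at most $k$ calls, of which at most $m$ are coupled. It may use randomness and arbitrary computation between calls.

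With the Euclidean prox-function, an iteration of SAMA is one uncoupled $u$-call and one $v$-call. An iteration of ADMM or SADMM is one coupled $u$-call and one $v$-call. Linearized ADMM is also covered, as is ADMM with proximal gradient inner iterations when the inner calls are counted.

### 2.3 The minimax errors

We measure an output $\bar x$ or $\bar\lambda$ by

$$
e_p(\bar x):=\max\Big\{\|r(\bar x)\|,\ \frac{f(\bar x)-f^\star}{\Lambda}\Big\},\qquad e_d(\bar\lambda):=\frac{d(\bar\lambda)-d^\star}{\Lambda}.
$$

Let $E_p(k,m)$ and $E_d(k,m)$ be the infima, over $(k,m)$-methods, of the worst expected values of these errors on $\mathcal P$.

**Theorem 1.** *Let $k\ge3$ and $0\le m\le k$. Then*

$$
\begin{aligned}
\tfrac1{60}\Phi(S)&\le E_d(k,m)\le40\,\Phi(S)&&\text{for }0\le R\le S,\\
\tfrac1{60}\Phi(R)&\le E_p(k,m)\le40\,\Phi(R)&&\text{for }0<R\le S.
\end{aligned}
$$

This follows from Theorems 2 and 4 below. We assume $k\ge3$ and $0\le m\le k$ from now on.

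### 2.4 Rescaling

It is enough to construct hard problems at one convenient scale.

**Lemma 1.** *Suppose a problem satisfies Assumption 1, with $\|A\|\le L_0$, $D_f\le D_0$, $\|\lambda^\star\|\le\Lambda_0$ and $u_c\in\operatorname{dom}g\subseteq u_c+S_0\mathbb B$. Take either $\sigma=R>0$, or $\sigma=S$ provided that $u^\star=u_c$. Put*

$$
\kappa:=\min\{D/D_0,\ L\sigma/(L_0S_0)\}.
$$

*A rescaling that depends only on these constants and $\Lambda$ maps the problem into $\mathcal P$ and preserves the kind of every call. It multiplies feasibility gaps by $\kappa$, and it turns a dual residual $t$ into $e_d=\kappa t/\Lambda_0$.*

*Proof.* Let $\varsigma:=\sigma/S_0$ and $\theta:=\kappa\Lambda/\Lambda_0$. Replace the data by $\theta g(\cdot/\varsigma)$, $\theta h$, $(\kappa/\varsigma)A$, $\kappa B$, $\kappa c$ and $\varsigma u_c$. The new residual at $(\varsigma u,v)$ is $\kappa r(u,v)$, and the new dual function is $\theta d(\kappa\lambda/\theta)$. This gives all the bounds. Substituting $u=\varsigma u'$ in a new subproblem and dividing by $\theta$ gives an old subproblem of the same kind. $\square$

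## 3 A lower bound for randomized methods

In this section only $g$ is hidden, and $A$ is a coordinate projection.

### 3.1 The hard problems

Put $P:=2N$ and $\beta:=\lceil N/M\rceil$. Call $j\in\{1,\dots,P\}$ *marked* if $\beta$ divides $j$. At most $2M$ indices are marked. Let $w_j:=\sqrt M$ for marked $j$, and $w_j:=\sqrt N$ otherwise. Then $1\le w_j\le\sqrt N$ and

$$
\sum_jw_j^{-2}\le4,\qquad\sum_jw_j^2\le2N^2,\qquad\sum_{j\text{ marked}}w_j^2\le2M^2.\tag{5}
$$

Set

$$
\delta:=\frac1{20N},\qquad\vartheta:=\frac{\delta}{8\sqrt N},\qquad q:=\lceil2\vartheta^{-2}\ln(80N^2)\rceil .
$$

Let $\mathcal E:=(\mathbb R^q)^P$, viewed as $P$ blocks of size $q$. We take $u=(u_1,u_2,u_3)\in\mathcal E^3$, $v\in\mathcal E$, and

$$
Au:=(u_1,u_2),\qquad Bv:=(0,v),\qquad h:=\iota_{3M\mathbb B},\qquad c:=0.
$$

Fix $\xi_1\in\{\pm q^{-1/2}\}^q$, and draw $\xi_2,\dots,\xi_P$ independently and uniformly from this set. Let $t_j\in\mathcal E^3$ be $\xi_j$ placed in block $j$ of the first copy of $\mathcal E$. Let $s_j$ be $\xi_j$ placed in block $j$ of the second copy if $j$ is marked, and of the third copy otherwise. These $2P$ vectors are orthonormal. For $1\le j\le P$ define

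$$
a_j:=w_j(s_j-t_j)+2\sum_{i<j}w_is_i,\qquad
\varphi_j(y):=1+\langle a_j,y\rangle+\delta(P+1-j)\sqrt{1+\|y\|^2}.\tag{6}
$$

Also let $\varphi_0(y):=\delta\max\{\|y\|-4,0\}$. We take $g:=F^*$ with two choices of $F$.

- *Dual instance:* $F:=\max_{0\le j\le P}\varphi_j$ and $u_c:=0$.
- *Primal instance:* delete the term $-w_Pt_P$ from $a_P$, and take $F:=\max_{1\le j\le P}\varphi_j$ and $u_c:=a_1$.

The next lemma is proved in Section 8.1.

**Lemma 2.** *Both instances satisfy Assumption 1, with $\|A\|=1$, $D_f\le13Q$ and $u_c\in\operatorname{dom}g\subseteq u_c+3N\mathbb B$. In the dual instance, $x^\star=0$ is a solution, $d^\star=0$, and some dual solution has norm at most $4$. In the primal instance, $\operatorname{dom}g\subseteq\operatorname{conv}\{a_1,\dots,a_P\}+\frac1{10}\mathbb B$.*

### 3.2 What one call reveals

A move along $t_j-s_j$ lowers the linear part of piece $j$ and of every later piece by the same amount. A subproblem that weights $s_j$ and $t_j$ equally therefore need not look beyond piece $j$. An uncoupled call weights all coordinates equally. A coupled call does so only on the first two copies of $\mathcal E$, so it advances to the next marked index. The unmarked $s_j$ lie in $\ker A$ and add nothing to $D_f$.

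To make this precise, let $F_j$ be $F$ with the pieces of index greater than $j$ removed, and let $g_j:=F_j^*$. For $e\in\{s_i,t_i\}$, write $b^{[e]}$ for the block of $b\in\mathcal E^3$ on which $e$ is supported. Call $b$ *$J$-generic* if

$$
|\langle e,b\rangle|\le\vartheta\|b^{[e]}\|\qquad\text{for all }e\in\{s_i,t_i:i>J\}.\tag{7}
$$

**Lemma 3.** *Consider a $u$-call for which $A^\top\lambda+z$ is $J$-generic. Let $j:=J+1$ if $\rho=0$, and let $j$ be the first marked index above $J$ if $\rho>0$. If $j<P$, then the call has the same answer for $g$ as for $g_j$.*

The proof is in Section 8.2. It needs no bound on the query, on $\rho$ or on $\gamma$.

### 3.3 Complexity analysis

**Theorem 2.** *Consider a randomized method that knows $A$, $B$ and $h$, and makes at most $k$ $u$-calls, of which at most $m$ are coupled. There are problems in $\mathcal P$, of dimension $O(k^4\log k)$ and with $A$ a multiple of a coordinate projection, with the following properties.*

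*(a) For any $R\ge0$, one of them has $u_c=0$ and $x^\star=0$, and $e_d(\bar\lambda)\ge\Phi(S)/52$ with probability at least $9/10$.*

*(b) For $R>0$, on one of them, with probability at least $9/10$, either $\bar x\notin\operatorname{dom}f$ or $\|r(\bar x)\|\ge\Phi(R)/39$.*

The proof is in Section 8.3. Both errors are nonnegative and $0.9/52>1/60$, so Theorem 2 gives the lower bounds of Theorem 1.

## 4 A lower bound for known objective functions

Theorem 2 leaves open whether full knowledge of $g$ would help, for example through a better prox-function. For deterministic methods it does not. The vectors in this section are unrelated to those of Section 3.

### 4.1 An explicit polytope

Choose a prime $q$ with $16N^2\le q\le32N^2$. Let $\mathbb R^{p_1}$ consist of $N$ blocks, each indexed by $\mathbb F_q\times\mathbb F_q$. For a word $\pi\in\mathbb F_q^i$ with $1\le i\le N$, consider the polynomial

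$$
\pi_1X^{i-1}+\pi_2X^{i-2}+\dots+\pi_i.
$$

Let $\zeta_\pi$ be the unit vector in block $i$ that equals $q^{-1/2}$ on the graph of this polynomial and vanishes elsewhere. Writing $\pi|i$ for the prefix of length $i$, define

$$
u_\pi:=\sum_{i=1}^N\zeta_{\pi|i},\qquad K:=\operatorname{conv}\{\pm u_\pi:\pi\in\mathbb F_q^N\}\subseteq\sqrt N\,\mathbb B.
$$

**Lemma 4.** *Let $1\le i\le N$ and $\pi\in\mathbb F_q^{i-1}$, and let $U\subset\mathbb R^{p_1}$ have at most $N$ elements. There are a one-letter extension $\pi'$ of $\pi$ and a vector $e\perp U$, supported on block $i$, such that*

$$
\|e\|^2\le\tfrac{16}{15},\qquad\langle e,\zeta_{\pi'}\rangle=1,\qquad|\langle e,\zeta_\tau\rangle|\le\frac1{3\sqrt N}\quad\text{for }\tau\in\mathbb F_q^i\setminus\{\pi'\}.
$$

The proof is in Section 8.4.

### 4.2 The resisting oracle

Let $n:=3N+1$ and $p_2:=2N+1$. Fix $s_0\in\mathbb R^n$ of norm $\sqrt M$ and a unit vector $b_0\in\mathbb R^{p_2}$. Take $g:=\iota_K$, $u_c:=0$ and $A_0:=0$, together with one of the following.

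- *Dual instance:* $h:=\iota_{\sqrt M\mathbb B}+\langle b_0,\cdot\rangle$, $c:=0$ and $B_0:=s_0b_0^\top$.
- *Primal instance:* $h:=\iota_{\sqrt M\mathbb B}$, $c:=s_0/2$ and $B_0:=0$.

Run a deterministic method, padded to make exactly $k$ calls. Let $I$ be the set of indices of its coupled calls. Start with the empty word. When call $i$ is announced, perform the following stage.

1. Record the vector submitted for a product, or the vector $\lambda$ of a subproblem.
2. Let $Y_i\subset\mathbb R^n$ be the orthogonal complement of the recorded vectors in $\mathbb R^n$ and of all earlier $s_j,t_j$.
   - If $i\notin I$, choose $t_i\in Y_i$ of norm $\sqrt N$, and set $s_i:=t_i$ and $b_i:=0$.
   - If $i\in I$, choose orthogonal $t_i,s_i\in Y_i$ of norm $\sqrt M$. Choose a unit vector $b_i$ orthogonal to all earlier $b_j$ and to the recorded vectors in $\mathbb R^{p_2}$.
3. Apply Lemma 4 to the current word and the recorded vectors in $\mathbb R^{p_1}$. Extend the word, and call the resulting vector $e_i$.
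4. Set
$$
A_i:=A_{i-1}+(s_{i-1}-t_i)e_i^\top,\qquad B_i:=B_{i-1}+(t_i-s_i)b_i^\top.
$$
5. Answer the call using $(A_i,B_i)$, and record the returned minimizer, if there is one.

Finally, record the output and perform steps 2–4 with $i=N\notin I$. In the primal instance, use $s_N=t_N=0$ at this last stage. Put $A:=A_N$ and $B:=B_N$.

Each stage records at most one vector in each space. Hence $\dim Y_i\ge n-i-(2i-1)\ge2$, the vectors $b_i$ exist, and Lemma 4 applies.

**Lemma 5.** *Every answer given in step 5 is the correct answer for $(A,B)$. Moreover, $\|A\|\le3\sqrt N$ and $D_f\le8Q$.*

The proof is in Section 8.5.

### 4.3 Complexity analysis

**Theorem 3.** *For each statement below there are $g,h,c,u_c$, in dimension $O(k^5)$ and depending only on $k$, $m$ and the constants of the class, such that the statement holds for every deterministic $(k,m)$-method that knows $g$ and $h$.*

*(a) For any $R\ge0$, some $A,B$ give a problem in $\mathcal P$ with $u_c=0$, $x^\star=0$ and $e_d(\bar\lambda)\ge\Phi(S)/14$.*

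*(b) For $R>0$, some $A,B$ give a problem in $\mathcal P$ with $\|r(\bar x)\|\ge\Phi(R)/28$.*

The proof is in Section 8.6.

## 5 Matching upper bounds

The three terms of (3) are attained by known techniques [1, 8, 14]. We give a single scheme, so that both errors are covered in our model.

### 5.1 Main steps

For $\ell>0$, consider three choices of a regularizer $\omega$ and a slack $\Delta$. The last column gives the value of $\ell$ that we use for $T$ iterations, with $\sigma=S$ for the dual error and $\sigma=R$ for the primal error.

| Choice | $\omega(u)$ | $\Delta$ | $u$-call | $\ell$ |
|---|---|---|---|---|
| I | $0$ | $2D^2/\ell$ | uncoupled | $DT^{3/2}/(2\Lambda)$ |
| II | $\frac1{2\ell}\lVert A(u-u_c)\rVert^2$ | $0$ | coupled | $DT/(2\Lambda)$ |
| III | $\frac{L^2}{2\ell}\lVert u-u_c\rVert^2$ | $0$ | uncoupled | $L\sigma T/(4\Lambda)$ |

Start from $\bar\lambda^0=z^0=0$. For $t=1,\dots,T$, set $\tau_t:=2/(t+1)$ and $\eta_t:=t/(2\ell)$, and compute

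$$
\left\{\begin{aligned}
\hat\lambda^t&:=(1-\tau_t)\bar\lambda^{t-1}+\tau_tz^{t-1},\\
u^t&\in\arg\min_u\{g(u)+\omega(u)-\langle\hat\lambda^t,Au\rangle\},\\
v^t&\in\arg\min_v\{h(v)-\langle z^{t-1},Bv\rangle+\tfrac{\eta_t}2\|Au^t+Bv-c\|^2\},\\
z^t&:=z^{t-1}-\eta_t\,r(u^t,v^t),\\
\bar\lambda^t&:=(1-\tau_t)\bar\lambda^{t-1}+\tau_tz^t.
\end{aligned}\right.\tag{8}
$$

The outputs are $\bar\lambda^T$ and $\bar x:=\frac2{T(T+1)}\sum_{t=1}^Tt\,x^t$, where $x^t:=(u^t,v^t)$.

### 5.2 Convergence analysis

**Theorem 4.** *On $\mathcal P$, choices I, II and III give errors at most*

$$
\frac{8D}{\sqrt T},\qquad\frac{8D}{T},\qquad\frac{4L\sigma}{T},
$$

*respectively. This holds for $e_d(\bar\lambda^T)$ with $\sigma=S$, and for $e_p(\bar x)$ with $\sigma=R>0$. Consequently, a deterministic $(k,m)$-method attains error at most $40\,\Phi(\sigma)$.*

The proof is in Section 8.7.

### 5.3 Proximal steps vs. coupled steps

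By Theorem 1, the accuracy $e_d\le\varepsilon$ can be guaranteed if and only if, up to absolute constants,

$$
k\gtrsim D^2/\varepsilon^2\qquad\text{or}\qquad m+1\gtrsim D/\varepsilon\qquad\text{or}\qquad k\gtrsim LS/\varepsilon .
$$

The same holds for $e_p$ with $R$ in place of $S$.

Suppose that $LS\ge D^2/\varepsilon$. Then $O(D/\varepsilon)$ calls suffice if they may be coupled. If $m+1$ is cut to a small enough constant multiple of $D/\varepsilon$, the total number of calls rises to order $D^2/\varepsilon^2$.

Next take $m=0$, $R=0$ and $S=D\sqrt N/L$. Then $E_d\ge D/(60\sqrt{k+1})$. Thus no method without coupled calls has a dimension-free dual guarantee of order $o(k^{-1/2})$ that depends only on $L$, $D$, $\Lambda$ and $R$.

## 6 An explicit example

For SAMA itself, a small problem shows the failure directly. When $u_c=u^\star$ and $\|\lambda^\star\|=1$, the third estimate of [13, Theorem 1] reads

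$$
d(\bar\lambda^k)-d^\star\le\frac{36\|A\|^2}{5\gamma_1(k+1)}+\frac{18D_f}{(k+1)\sqrt{8(k+7)}}+\frac{45\gamma_1D_f^2}{8\|A\|^2(k+3)(k+4)}.\tag{9}
$$

Here $k$ counts iterations, and $\gamma_1>0$ is the initial smoothing parameter.

Let $u\in\mathbb R^k$, $v\in\mathbb R$ and $\lambda=(\lambda_0,\dots,\lambda_k)$. Put $\alpha:=(k+1)^{-1/2}$ and $c:=0$. Define the matrices by $(A^\top\lambda)_j:=\lambda_{j-1}-\lambda_j$ and $B^\top\lambda:=\lambda_0$. With the convention $u_{k+1}=0$, let

$$
C:=\Big\{u:\sum_{j=1}^k|u_j-u_{j+1}|\le1\Big\},\qquad g:=\iota_C,\qquad h(v):=\alpha v+\iota_{[-1,1]}(v).
$$

The vertices of $C$ are the nonzero vectors $\pm(1,\dots,1,0,\dots,0)$. Hence

$$
d(\lambda)=\max_{1\le j\le k}|\lambda_0-\lambda_j|+|\lambda_0-\alpha|.
$$

The dual solution is $\lambda^\star=\alpha(1,\dots,1)$, with norm $1$, and $d^\star=0$. The point $x^\star=0$ is a solution and a Slater point. Also $\sqrt2\le\|A\|\le2$ and $D_f\le\sqrt2+3<4.5$.

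**Proposition 1.** *On this problem, SAMA with $u_c=0$, $\hat\lambda^0=0$ and any $\gamma_1>0$ has $d(\bar\lambda^k)-d^\star\ge(k+1)^{-1/2}$.*

*Proof.* Setting all coordinates after the $j$-th to zero maps $C$ into itself. So the projection onto $C$ of a vector supported on $\{1,\dots,j\}$ is supported on the same set.

The $u$-step of SAMA projects a multiple of $A^\top\hat\lambda$ onto $C$. Its dual vectors are linear combinations of earlier dual vectors and residuals. After initialization they are supported on $\{0\}$, and each iteration adds at most the next coordinate. Thus $\bar\lambda^k$ is supported on $\{0,\dots,k-1\}$, and

$$
d(\bar\lambda^k)\ge|\bar\lambda^k_0|+|\bar\lambda^k_0-\alpha|\ge\alpha.\qquad\square
$$

Take $k=400$ and $\gamma_1=\|A\|$, the value suggested in [13]. The right side of (9) is below $0.040$, while the left side exceeds $0.049$.

The error arises in the last estimate of [13, Lemma 2]. Its proof replaces the smoothed dual function by $d$ without accounting for their difference, which can be as large as $\gamma S^2/2$ for smoothing parameter $\gamma$. The two primal estimates of that lemma do not use this step.

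## 7 Discussion

Theorem 1 settles the worst-case trade-off between cheap and coupled steps up to constants. To our knowledge, no earlier lower bound counts these two kinds of steps separately.

**(a) Earlier lower bounds:** The $1/\sqrt k$ bound of Nemirovski and Yudin [7] concerns local oracles and does not cover proximal steps. Woodworth and Srebro [15] allow proximal steps and randomization. For two Lipschitz terms, their bound has order $1/k$ in the total number of calls.

Ouyang and Xu [11] prove a bound of order $\|A\|R_XR_Y/k$ for deterministic methods on saddle-point problems over Euclidean balls of radii $R_X$ and $R_Y$. They also prove a feasibility bound of order $\|A\|\|x^\star\|/k$. If $\operatorname{dom}g$ is a ball of radius $S$, then $D_f\ge\|A\|S$. In our parameters, bounds of this type therefore have order $\min\{D,LS\}/k$. The quantity $\Phi(S)$ exceeds this by a factor of up to order $\sqrt k$.

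For matrix games between a simplex and a Euclidean ball, Kornowski and Shamir [4] prove deterministic lower bounds of $\Omega(\varepsilon^{-2})$ for one-sided products and $\tilde\Omega(\varepsilon^{-2/3})$ for two-sided products. The latter matches an algorithm of Karmarkar, O'Carroll and Sidford; see [4]. Theorem 3 shows that, on the polytope $K$, the rate $1/\sqrt k$ persists with two-sided products, exact $v$-subproblems and $\sqrt k$ coupled subproblems.

**(b) Earlier upper bounds:** Ouyang, Chen, Lan and Pasiliao [10] analyze both ADMM and its preconditioned form, and they distinguish the diameter of the image of a domain from the diameter of the domain itself. Our results show that this distinction is inherent in the oracles. Scheme (8) combines Nesterov's smoothing [8], an accelerated scheme in the form given by Tseng [14], and the inexact-oracle treatment of nonsmooth functions in [1]. We claim no novelty for it.

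**(c) Borrowed techniques:** Maxima of shifted pieces with random directions go back to Nemirovski [6]. Shifts proportional to the norm appear in Garg, Kothari, Netrapalli and Sherif [3]. Choosing matrix factors orthogonal to past queries goes back to [5], and a difference chain like that of Section 4.2 is used in [4]. The vectors $\zeta_\pi$ are the polynomial designs of [9], also used in [2]. The additions here are the directions $s_j$ in (6), the polytope $K$, and the weighted links through $B$ that stop coupled calls.

**(d) Limits:** The constants are not sharp, and the hard problems depend on the budget. The upper bounds use the horizon and the constants of the class. The polytope $K$ is generated by exponentially many points, and we do not claim that projection onto it is efficient. We do not know whether Theorem 3 extends to randomized methods.

## 8 The proof of technical results

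### 8.1 The proof of Lemma 2: Parameters of the hard problems

Let $C:=\operatorname{conv}\{0,a_1,\dots,a_P\}$ in the dual instance and $C:=\operatorname{conv}\{a_1,\dots,a_P\}$ in the primal instance. Since $\delta P=1/10$,

$$
F(y)\le\tfrac{11}{10}+\max_{a\in C}\langle a,y\rangle+\tfrac1{10}\|y\|.
$$

Hence $\operatorname{dom}g\subseteq C+\frac1{10}\mathbb B$. In the other direction, $F(y)\ge\langle a_j,y\rangle+\delta\|y\|$ gives $a_j+\delta\mathbb B\subseteq\operatorname{dom}g$. In the dual instance, $F\ge\varphi_0$ also gives $\delta\mathbb B\subseteq\operatorname{dom}g$. In particular, $u_c\in\operatorname{dom}g$.

By (5), both $\|a_j\|^2$ and $\|a_j-a_1\|^2$ are at most $4\sum_iw_i^2\le8N^2$. So $\operatorname{dom}g$ lies in $3N\mathbb B$ and in $u_c+3N\mathbb B$.

The first component of $a_j$ has norm at most $\sqrt N$, and the second has norm at most $\sqrt8M$. Therefore $\|Aa_j\|\le3Q$, and

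$$
D_f\le3Q+\tfrac1{10}+9M\le13Q.
$$

In the primal instance, the first component of $a_P$ vanishes. So $(a_P,-(a_P)_2)$ is feasible and interior to $\operatorname{dom}f$. In the dual instance, $(0,0)$ is feasible and interior.

It remains to solve the dual instance, for which

$$
d(\lambda)=F(\lambda_1,\lambda_2,0)+3M\|\lambda_2\|\ge0.\tag{10}
$$

The vector $y^\star:=2\sum_jt_j/w_j$ lies in the first copy of $\mathcal E$ and has norm at most $4$. Thus $\varphi_0(y^\star)=0$, and $\varphi_j(y^\star)\le1-2+\sqrt{17}/10<0$ for $j\ge1$. So $\lambda^\star:=Ay^\star$ has $d(\lambda^\star)=0$. Finally, $g(0)=-\min F=0$, so $x^\star=0$ is optimal. $\square$

### 8.2 The proof of Lemma 3: The effect of one call

Put $b:=A^\top\lambda+z$ and $H:=\rho A^\top A+\gamma I$. The operator $H$ acts as $\rho+\gamma$ on the first two copies of $\mathcal E$ and as $\gamma$ on the third. A point $u$ minimizes (4) exactly when $u\in\partial F(b-Hu)$. All minimizers have the same value of $Hu$, since otherwise a midpoint would be strictly better. The same facts hold for $g_j$ and $F_j$.

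Let $\hat u$ be the answer for $g_j$, and put $y:=b-H\hat u$. The subdifferential of a finite maximum is the convex hull of the active subdifferentials. Also $\partial\varphi_0(y)\subseteq\mathbb R_+y$. Therefore

$$
\hat u=a+\nu y,\qquad a=\sum_{i=1}^j\mu_ia_i,\qquad\mu_i,\nu\ge0.
$$

Solving for $y$ gives

$$
y=\tilde b-\tilde Ha,\qquad\tilde b:=(I+\nu H)^{-1}b,\qquad\tilde H:=(I+\nu H)^{-1}H.
$$

Both operators act as scalars on each block, so $\tilde b$ is $J$-generic.

Let $e\in\{s_i,t_i:i>J\}$. On the block of $e$, the vector $\tilde Ha$ is a multiple of $e$. So $y^{[e]}$ and $\tilde b^{[e]}$ have the same component orthogonal to $e$. By (7), this component has norm at least $\sqrt{1-\vartheta^2}\,\|\tilde b^{[e]}\|\ge\frac12\|\tilde b^{[e]}\|$. Hence

$$
|\langle e,\tilde b\rangle|\le2\vartheta\|y\|.\tag{11}
$$

Now let $l>j$. By (6),

$$
a_l-a_j=w_j(s_j+t_j)+2\sum_{j<i<l}w_is_i+w_l(s_l-t_l),\tag{12}
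$$

with $t_P$ omitted in the primal instance.

The vector $a$ has no component along $s_i$ or $t_i$ for $i>j$. Its component in $\operatorname{span}\{s_j,t_j\}$ is $\mu_jw_j(s_j-t_j)$. Moreover, $\tilde H$ has the same eigenvalue on $s_j$ and $t_j$, because either $\rho=0$ or $j$ is marked. It follows that $\langle a_l-a_j,\tilde Ha\rangle=0$.

The absolute values of the coefficients in (12) sum to at most $2\sqrt N(l-j+1)\le4\sqrt N(l-j)$. So (11) yields

$$
\langle a_l-a_j,y\rangle=\langle a_l-a_j,\tilde b\rangle\le8\sqrt N\vartheta(l-j)\|y\|<\delta(l-j)\sqrt{1+\|y\|^2}.
$$

This says that $\varphi_l(y)<\varphi_j(y)$ for every $l>j$.

Thus $F=F_j$ near $y$, and $\hat u$ also minimizes (4) for $g$. For both functions, the set of minimizers is $\{u\in\partial F(y):Hu=b-y\}$, so the least-norm minimizers agree. Finally, $g(\hat u)=\langle y,\hat u\rangle-F(y)=g_j(\hat u)$. $\square$

### 8.3 The proof of Theorem 2: Randomized lower bounds

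We first work with the unscaled instances. Fix the random seed of the method, and simulate it with a counter that starts at $J=1$. At each $u$-call, define $j$ as in Lemma 3, answer using $g_j$, and set $J:=j$.

An uncoupled call raises $J$ by $1$, and a coupled call raises it by at most $\beta$. Since $m(\beta-1)\le mN/M<N$, we always have

$$
J\le1+k+m(\beta-1)\le2N-1<P.
$$

The simulation reads $\xi_i$ only when the counter has reached $i$. Conditional on the past, the vectors $\xi_i$ with $i>J$ are therefore independent and uniform. For a vector determined by the past, Hoeffding's inequality shows that each inequality in (7) fails with probability at most

$$
2e^{-q\vartheta^2/2}\le\frac1{40N^2}.
$$

Apply this to the at most $k$ query vectors and to one output vector, namely $A^\top\bar\lambda$ in case (a) and $\bar u$ in case (b). There are at most $N\cdot2P=4N^2$ inequalities. With probability at least $9/10$, all of them hold. On this event, Lemma 3 and induction show that the simulated run is the true run. We bound the errors on this event.

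*(a)* Let $y:=A^\top\bar\lambda$. Since $|\langle t_P,y\rangle|\le\vartheta\|y\|$,

$$
\varphi_P(y)\ge1-\sqrt N\vartheta\|y\|-3M\|\bar\lambda_2\|+\delta\|y\|\ge1-3M\|\bar\lambda_2\|.
$$

By (10), $d(\bar\lambda)-d^\star\ge1$.

*(b)* Suppose that $\bar x\in\operatorname{dom}f$. Write $\bar u=\sum_j\mu_ja_j+e$, where $\mu$ is a probability vector and $\|e\|\le1/10$. Only $a_P$ has a component along $s_P$. Since $w_P\ge1$ and $\|\bar u\|\le3N$,

$$
\mu_P\le|\langle s_P,\bar u\rangle|+0.1\le3N\vartheta+0.1\le0.12.
$$

The vector $y^\circ:=\sum_{j<P}t_j/w_j$ lies in the first copy of $\mathcal E$ and has norm at most $2$. It satisfies $\langle y^\circ,a_j\rangle=-1$ for $j<P$ and $\langle y^\circ,a_P\rangle=0$. Hence

$$
2\|r(\bar x)\|\ge2\|\bar u_1\|\ge-\langle y^\circ,\bar u\rangle\ge1-0.12-0.2>\tfrac23.
$$

These bounds hold for every seed with probability at least $9/10$ over $\xi$. By averaging, in each case there is a fixed $\xi$ for which the bound holds with probability at least $9/10$ over the seed.

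Finally, apply Lemma 1 with $L_0=1$, $S_0=3N$ and $D_0=13Q$, so that $\kappa\ge\Phi(\sigma)/13$. In case (a), take $\sigma=S$ and $\Lambda_0=4$. In case (b), take $\sigma=R$, and let $\Lambda_0>0$ bound the norm of one dual solution for each of the finitely many $\xi$. The rescaling does not depend on $\xi$, so a method for the scaled family gives a method for the unscaled one. The resulting bounds are $\Phi(S)/52$ and $\Phi(R)/39$. The dimension of $u$ is $3Pq=O(k^4\log k)$. $\square$

### 8.4 The proof of Lemma 4: Extending the word

The polynomials of the $q$ extensions of $\pi$ differ only in their constant terms. Their graphs are disjoint, so the corresponding vectors are orthonormal. Distinct polynomials of degree below $N$ agree at fewer than $N$ points. So distinct words of length $i$ satisfy $0\le\langle\zeta_\tau,\zeta_{\tau'}\rangle\le N/q$.

Let $\Pi$ be the orthogonal projector onto the span of the $i$-th blocks of the elements of $U$. Its rank is at most $N$. The sum of $\|\Pi\zeta_{\pi'}\|^2$ over the extensions is therefore at most $N$, and some extension has

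$$
\eta^2:=\|\Pi\zeta_{\pi'}\|^2\le\frac Nq\le\frac1{16N}.
$$

Put $e:=(\zeta_{\pi'}-\Pi\zeta_{\pi'})/(1-\eta^2)$. Then $e\perp U$, $\langle e,\zeta_{\pi'}\rangle=1$ and $\|e\|^2=1/(1-\eta^2)\le16/15$. For $\tau\ne\pi'$,

$$
|\langle e,\zeta_\tau\rangle|\le\frac{16}{15}\Big(\frac1{16N}+\frac1{4\sqrt N}\Big)\le\frac1{3\sqrt N}.\qquad\square
$$

### 8.5 The proof of Lemma 5: Consistency and parameters

Fix a call $i$. For $j>i$, the vectors $s_{j-1},t_j,s_j,e_j,b_j$ are orthogonal to the vectors recorded at stage $i$ in their respective spaces. For such recorded vectors $\lambda,u,v$, this gives

$$
(A-A_i)^\top\lambda=0,\quad(B-B_i)^\top\lambda=0,\quad(A-A_i)u=0,\quad(B-B_i)v=0.\tag{13}
$$

So all products and all uncoupled $u$-calls were answered correctly.

Suppose that call $i$ is coupled. The range of $A_i$ lies in the span of $s_0,\dots,s_{i-1},t_1,\dots,t_i$. The range of $A-A_i$ lies in the span of $s_i$ and of the vectors chosen later. These spans are orthogonal because $i\in I$. By (13), the objective (4) for $A$ equals the objective for $A_i$ plus

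$$
\tfrac\rho2\|(A-A_i)u\|^2.
$$

This term is nonnegative and vanishes at the returned point. That point is therefore a minimizer for $A$, and every minimizer for $A$ is a minimizer for $A_i$. So the returned point has least norm for $A$ as well.

The same argument covers every $v$-call. Indeed, $s_0$ and the vectors $t_j-s_j$ for $j\in I$ are mutually orthogonal, so $B_i$ and $B-B_i$ have orthogonal ranges.

We turn to the bounds. The vectors $s_i$ are mutually orthogonal, as are the vectors $t_i$, and all have norm at most $\sqrt N$. Hence, for $\mu\in\mathbb R^N$,

$$
\Big\|\sum_i\mu_i(s_{i-1}-t_i)\Big\|\le2\sqrt N\|\mu\|.\tag{14}
$$

The vectors $e_i$ lie in different blocks, so $\|A\|\le2\sqrt{16N/15}\le3\sqrt N$.

Let $\pi$ be the final word, and let $\tau\in\mathbb F_q^N$ have a longest common prefix of length $j$ with $\pi$. By Lemma 4, $\langle e_i,u_\tau\rangle=1$ for $i\le j$, and the remaining inner products form a vector of norm at most $1/3$. For $j\ge1$,

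$$
\sum_{i\le j}(s_{i-1}-t_i)=s_0-t_j+\sum_{i\in I,\ i<j}(s_i-t_i).
$$

The terms on the right are orthogonal, so the squared norm is at most $M+N+2mM\le3Q^2$. Together with (14), this gives $\|Au\|\le(\sqrt3+\frac23)Q$ on $K$.

Finally, $\|B\|\le\sqrt{2M}$, $\|2\hat v-v\|\le3\sqrt M$ and $\|c\|\le Q/2$. Therefore

$$
D_f\le\big(\sqrt3+\tfrac23+3\sqrt2+\tfrac12\big)Q\le8Q.\qquad\square
$$

### 8.6 The proof of Theorem 3: Known objective functions

Let $y^\circ$ be the sum of $y/\|y\|^2$ over the distinct nonzero vectors $y$ among the $s_i$ and $t_i$. These vectors are orthogonal. So $\langle y^\circ,y\rangle=1$ for each of them, and

$$
\|y^\circ\|^2\le\frac NN+\frac{2m+1}M\le3.
$$

Let $u^\circ:=u_\pi$ for the final word $\pi$, and let $v^\circ:=\sum_{i\in I}b_i$. Telescoping gives

$$
Au^\circ+Bv^\circ=s_0-t_N.\tag{15}
$$

*(a)* In the dual instance,

$$
d(\lambda)=\max_{u\in K}\langle\lambda,Au\rangle+\sqrt M\,\|B^\top\lambda-b_0\|\ge0.
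$$

Since $A^\top y^\circ=0$ and $B^\top y^\circ=b_0$, the vector $y^\circ$ is a dual solution and $d^\star=0$. The point $x=0$ is feasible and has value $0$, so it is optimal. It lies in the relative interior of $\operatorname{dom}f$ because this set is symmetric.

The point $x':=(u^\circ,v^\circ-b_0)$ lies in $\operatorname{dom}f$ and has $f(x')=-1$. By (15), $r(x')=-t_N$. Since $t_N\perp\bar\lambda$,

$$
d(\bar\lambda)\ge\langle\bar\lambda,r(x')\rangle-f(x')=1.
$$

*(b)* In the primal instance $t_N=0$. By (15), the point $\frac12(u^\circ,v^\circ)$ is feasible, and it lies in the relative interior of $\operatorname{dom}f$. Here $f^\star=0$, and $0$ is a dual solution. We have $A^\top y^\circ=e_N$, $B^\top y^\circ=0$ and $e_N\perp\bar u$. Hence $\langle y^\circ,r(\bar x)\rangle=-\frac12$, and $\|r(\bar x)\|\ge1/(2\sqrt3)$.

Apply Lemma 1 with $L_0=3\sqrt N$, $S_0=\sqrt N$, $D_0=8Q$ and $\Lambda_0=\sqrt3$. Then $\kappa\ge\Phi(\sigma)/8$. The claims follow from $8\sqrt3<14$ and $p_1=Nq^2=O(k^5)$. $\square$

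### 8.7 The proof of Theorem 4: Upper bounds

Define

$$
G(\lambda):=\max_u\{\langle\lambda,Au\rangle-g(u)-\omega(u)\},\qquad\psi(\lambda):=h^*(B^\top\lambda)-\langle c,\lambda\rangle,
$$

and $d_\omega:=G+\psi$. Let $u(\lambda)$ be any maximizer in the definition of $G(\lambda)$. We first show that

$$
G(\lambda')\le G(\lambda)+\langle Au(\lambda),\lambda'-\lambda\rangle+\tfrac\ell2\|\lambda'-\lambda\|^2+\Delta.\tag{16}
$$

For choice I, start from $G(\lambda')\le G(\lambda)+\langle Au(\lambda'),\lambda'-\lambda\rangle$. Then use $\|A(u-u')\|\le2D$ on $\operatorname{dom}g$ and $2Ds\le\frac\ell2s^2+2D^2/\ell$. For choices II and III, optimality of $u(\lambda)$ gives

$$
\langle\lambda,Au\rangle-g(u)-\omega(u)\le G(\lambda)-\tfrac1{2\ell}\|A(u-u(\lambda))\|^2.
$$

Adding $\langle\lambda'-\lambda,Au\rangle$ and maximizing over $u$ proves (16).

The $v$-step of (8) gives $B^\top z^t\in\partial h(v^t)$, so $\psi(z^t)=\langle z^t,Bv^t-c\rangle-h(v^t)$. Apply (16) with $\lambda=\hat\lambda^t$ and $\lambda'=\bar\lambda^t$. The affine part on its right side is a minorant of $G$, and $\bar\lambda^t-\hat\lambda^t=\tau_t(z^t-z^{t-1})$. Using convexity of $\psi$ and $\omega\ge0$, we obtain

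$$
d_\omega(\bar\lambda^t)\le(1-\tau_t)d_\omega(\bar\lambda^{t-1})+\tau_t\big[\langle z^t,r(x^t)\rangle-f(x^t)\big]+\tfrac{\ell\tau_t^2}2\|z^t-z^{t-1}\|^2+\Delta.
$$

For every $\lambda$, the update of $z^t$ gives

$$
t\langle z^t-\lambda,r(x^t)\rangle=\ell\big(\|z^{t-1}-\lambda\|^2-\|z^t-\lambda\|^2-\|z^t-z^{t-1}\|^2\big).
$$

Multiply the previous inequality by $t(t+1)/2$ and substitute this identity. The coefficient of $\|z^t-z^{t-1}\|^2$ becomes $\ell t/(t+1)-\ell<0$. Summing over $t$, and using convexity of $f$ and $(T+2)/3\le T$, we get

$$
d_\omega(\bar\lambda^T)+f(\bar x)-\langle\lambda,r(\bar x)\rangle\le\frac{2\ell\|\lambda\|^2}{T^2}+T\Delta.\tag{17}
$$

For the dual error, take $\lambda=\lambda^\star$ in (17). We have $f(\bar x)-\langle\lambda^\star,r(\bar x)\rangle\ge-d^\star$ and $d\le d_\omega+\sup_{\operatorname{dom}g}\omega$.

For the primal error, take $\lambda$ of norm $2\Lambda$ with $-\langle\lambda,r(\bar x)\rangle=2\Lambda\|r(\bar x)\|$. We have $d_\omega\ge-f^\star-\omega(u^\star)$. Also $f(\bar x)-f^\star\ge-\Lambda\|r(\bar x)\|$, which implies

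$$
\Lambda e_p(\bar x)\le f(\bar x)-f^\star+2\Lambda\|r(\bar x)\|.
$$

In both cases the error is at most

$$
\frac1\Lambda\Big(\frac{8\ell\Lambda^2}{T^2}+T\Delta+\Omega\Big),
$$

where $\Omega$ equals $0$, $2D^2/\ell$ and $L^2\sigma^2/(2\ell)$ for choices I, II and III. Substituting the tabulated values of $\ell$ gives the three stated bounds.

It remains to count calls. Scheme (8) uses two calls per iteration, and choice II needs one more to compute $Au_c$. For choices I and III, take $T:=\lfloor(k-1)/2\rfloor\ge N/5$. For choice II with $m\ge1$, take $T:=\min\{m,\lfloor(k-1)/2\rfloor\}\ge M/5$. The errors are at most $18D/\sqrt N$ for choice I, $40D/M$ for choice II, and $20L\sigma/N$ for choice III. If $m=0$, the middle term of (3) is not the smallest. Selecting the choice that corresponds to the smallest term of (3) gives $40\,\Phi(\sigma)$. $\square$
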